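# A Short Proof of the Fast Local Convergence of an Interior Point Method at a Regular Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Byrd, Liu and Nocedal gave conditions on the parameters of an inexact primal-dual method under which its step converges superlinearly or quadratically. They gave further conditions under which the step obeys the fraction to the boundary rule and passes the next barrier stopping test. We give short, self-contained proofs of these results under their assumptions: Lipschitz Hessians, independent active constraint gradients, second order sufficiency and strict complementarity. The proofs examine the linearized optimality conditions at three points. They use neither the central path nor the implicit function theorem, and the feasibility proof needs no case analysis.

*Key words:* nonlinear programming, interior point method, inexact Newton method, superlinear convergence, fraction to the boundary rule.

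## 1. Introduction

We are concerned with the last iterations of a primal-dual method applied to

$$
\text{minimize } f(x) \quad \text{subject to } h(x)=0,\quad g(x)\le 0, \tag{1.1}
$$

where $f:\mathbf R^n\to\mathbf R$, $h:\mathbf R^n\to\mathbf R^q$ and $g:\mathbf R^n\to\mathbf R^t$, with $t\ge1$.

Byrd, Liu and Nocedal [4] studied this phase for the algorithm of [3]. Their main theorem (Theorem 2.5) gives conditions for a superlinear or quadratic step near a regular solution. Two companion results (Theorem 3.2 and Section 4) give conditions under which the step need not be shortened to keep the slacks positive, and need not be repeated to solve the barrier problem.

All three proofs in [4] go through the central path. The path is constructed by the implicit function theorem, the distance to it is compared with the residual of the optimality conditions, and two estimates are derived for the distance from the new iterate to the path. The feasibility proof then treats active and inactive constraints separately. The variant of the rate theorem in [7] also goes through the central path. The goal of this paper is to obtain all three results without these steps.

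To describe the iteration, let $s$ be the vector of slacks, let $\lambda_E,\lambda_I$ be the multipliers, and write $z=(x,s,\lambda_E,\lambda_I)$. The optimality conditions of (1.1) and of the barrier problem with parameter $\mu$ are expressed by

$$
F(z)=\begin{pmatrix}\nabla f(x)+A_h(x)\lambda_E+A_g(x)\lambda_I\\ S\lambda_I\\ h(x)\\ g(x)+s\end{pmatrix},
\qquad F_\mu(z)=F(z)-\mu\hat e. \tag{1.2}
$$

Here the columns of $A_h$ and $A_g$ are the constraint gradients, $S=\operatorname{diag}(s)$, and $\hat e=(0,e,0,0)$ with $e=(1,\dots,1)^T$, so that $\|\hat e\|=\sqrt t$. A barrier problem counts as solved when the *stopping test*

$$
\|F_\mu(z)\|\le\epsilon_\mu \tag{1.3}
$$

holds. The parameter is then lowered to $\mu^+>0$, and the method takes the step

$$
z^+=z+d,\qquad F'(z)d=-F_{\mu^+}(z)+r, \tag{1.4}
$$

where $r$ is the residual left by the linear solver. The *fraction to the boundary rule* with parameter $\tau\in(0,1]$ asks that $s^+\ge(1-\tau)s$. Like [4], we analyze the iteration (1.4) and leave aside the trust region and merit function of [3]. The hypotheses on the solution are also those of [4].

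**Assumptions I.**

1. The point $z^*$ satisfies $F(z^*)=0$, $s^*\ge0$ and $\lambda_I^*\ge0$.
2. The second derivatives of $f$, $h$ and $g$ are Lipschitz continuous near $x^*$.
3. The gradients $\nabla h_i(x^*)$, $1\le i\le q$, and $\nabla g_i(x^*)$, $i\in\mathcal B=\{i:g_i(x^*)=0\}$, are linearly independent.
4. The Hessian $H$ of $f+\lambda_E^{*T}h+\lambda_I^{*T}g$ at $x^*$ satisfies $u^THu>0$ for every $u\ne0$ orthogonal to these gradients.
5. $s^*+\lambda_I^*>0$.

Our method is to examine the linearization of $F$ about $z$ at three points. The point $z^*$ gives the rate, the point $z+d/\tau$ gives feasibility, and the point $z^+$ gives the stopping test.

The individual tools are known. Treating $\mu^+\hat e+r$ as a perturbation of Newton's method for $F(z)=0$ is the inexact Newton idea of Dembo, Eisenstat and Steihaug [5]. Interior methods are analyzed in this way by El-Bakry, Tapia, Tsuchiya and Zhang [6] and by Yamashita and Yabe [12]. Our proof of the rate theorem is this classical calculation. It is much shorter than the proofs in [4, 7], but we do not claim to improve on the calculation itself.

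Expanding the complementarity products along a step is likewise standard in linear programming [10, 11]. Our contribution is to make this expansion at steplength $1/\tau$ and to combine it with Assumption I-5. This reduces feasibility to the signs of one product and one sum, and removes the central path from the whole analysis. The closest later studies are by Gould, Orban, Sartenaer and Toint [9], Armand and Benoist [1], and Armand, Benoist and Dussault [2]. They obtain finer conclusions, such as componentwise rates and tangency to the central path, which we do not pursue.

*Notation.* Norms are Euclidean, and $\lambda_i$ is the $i$-th component of $\lambda_I$. Limits and the symbols $O$, $o$ refer to an arbitrary sequence of steps (1.4), not necessarily consecutive, whose index we omit. "Eventually" means for all but finitely many of these steps. This covers the wording "for $z$ sufficiently close to $z^*$ and $\mu$ sufficiently small" in [4], since a failure of such a statement would supply a sequence of offending steps.

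## 2. Conditions for a Superlinear Rate

We need only one lemma. It is classical [8], and we prove it for completeness. For a given $z$, the error of the linearization about $z$ is

$$
R(y)=F(y)-F(z)-F'(z)(y-z).
$$

**Lemma 2.1** *Under Assumptions I there are a ball $N$ centered at $z^*$ and constants $M,L,Q$ such that, for all $y,z\in N$, the matrix $F'(z)$ is invertible and*

$$
\|F'(z)^{-1}\|\le M,\qquad \|R(y)\|\le L\|y-z\|^2,\qquad \|F(z)\|\le Q\|z-z^*\|. \tag{2.1}
$$

**Proof.** Let $(u,p,a,b)$ be a null vector of $F'(z^*)$, so that

$$
Hu+A_ha+A_gb=0,\qquad \lambda_i^*p_i+s_i^*b_i=0\ \ (1\le i\le t),\qquad A_h^Tu=0,\qquad A_g^Tu+p=0 .
$$

By I-1 and I-5, the second equation gives $p_i=0$ for $i\in\mathcal B$ and $b_i=0$ for $i\notin\mathcal B$. Hence $u$ is orthogonal to the gradients in I-3, and $u^THu=p^Tb=0$. Now I-4 gives $u=0$, whence $p=0$, and I-3 gives $a=0$, $b=0$.

Thus $F'(z^*)$ is invertible, and the first bound holds near $z^*$ by continuity. By I-2, $F'$ is bounded and Lipschitz on a small ball about $z^*$. Integrating $F'$ along segments gives the other two bounds. □

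The step equation (1.4) says that the linearization of $F$ takes the value $\mu^+\hat e+r$ at $z^+$. Therefore, for every $y$,

$$
F(y)=\mu^+\hat e+r+F'(z)(y-z^+)+R(y). \tag{2.2}
$$

The main theorem of [4] is read off from this identity at $y=z^*$.

**Theorem 2.2** *Let Assumptions I hold, let $z\to z^*$, and let*

$$
\|r\|\le M_1\|F_{\mu^+}(z)\|^{1+\alpha} \tag{2.3}
$$

*for constants $M_1,\alpha>0$.*

(a) *If $\mu^+=o(\|F(z)\|)$, then $\|z^+-z^*\|=o(\|z-z^*\|)$.*

(b) *If $\mu^+=O(\|F(z)\|^2)$ and $\alpha\ge1$, then $\|z^+-z^*\|=O(\|z-z^*\|^2)$.*

**Proof.** Let $E=\|z-z^*\|$. At $y=z^*$, identity (2.2) reads $F'(z)(z^+-z^*)=\mu^+\hat e+r+R(z^*)$. So for any $z\in N$, any $\mu^+>0$ and any $r$,

$$
\|z^+-z^*\|\le M\big(\sqrt t\,\mu^++\|r\|+LE^2\big). \tag{2.4}
$$

Since $\|F(z)\|\le QE$, we have $\mu^+=o(E)$ in (a) and $\mu^+=O(E^2)$ in (b). In both cases $\|F_{\mu^+}(z)\|=O(E)$, so $\|r\|=O(E^{1+\alpha})$. Substituting in (2.4) gives the two claims. □

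It is remarked in [4] that (2.3) can be replaced by $\|r\|\le M_1(\mu^+)^\alpha$. For $\alpha\ge1$ this is immediate from (2.4). For $0<\alpha<1$ it fails: the choices $\mu^+=\|F(z)\|^{1/\alpha}$ and $r=F(z)$ give $\|d\|\le M\sqrt t\,\mu^+=o(E)$.

The algorithm of [3] recomputes the multipliers by least squares. The next result, which is Corollary 2.6 of [4], transfers the rates to the primal variables.

**Corollary 2.3** *Let Assumptions I and (2.3) hold, and let $(x,s)\to(x^*,s^*)$ and $\mu^+\to0$. Suppose that the multipliers in $z$ minimize $\|F_{\mu^+}(x,s,\cdot,\cdot)\|$. Then (a) and (b) hold with the errors in $z$ and $z^+$ replaced by the errors in $(x,s)$ and $(x^+,s^+)$.*

**Proof.** Let $\bar z=(x,s,\lambda_E^*,\lambda_I^*)$, so that $P=\|\bar z-z^*\|$ is the primal error. As $F$ is affine in the multipliers,

$$
F'(\bar z)(z-\bar z)=F_{\mu^+}(z)-F_{\mu^+}(\bar z).
$$

By minimality, the right side has norm at most $2\|F_{\mu^+}(\bar z)\|$. Hence $E\le P+2M(QP+\sqrt t\,\mu^+)$ eventually, so $z\to z^*$ and Theorem 2.2 applies. In both cases $\mu^+=o(E)$, and the same inequality then gives $E=O(P)$. Finally, the new primal error is at most $\|z^+-z^*\|$. □

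## 3. Positivity of the Slacks

In this section and the next we suppose that

$$
z\to z^*,\qquad \mu\to0,\qquad 0<\mu^+\le\mu,\qquad \|F_\mu(z)\|\le\epsilon_\mu, \tag{3.1}
$$

and that the tolerances are bounded. The conditions of [4] are stated in terms of

$$
\omega=(\mu+\epsilon_\mu)^2+\|r\| .
$$

Since $F'(z)d=-F_\mu(z)-(\mu-\mu^+)\hat e+r$, Lemma 2.1 gives $\|d\|\le M(\epsilon_\mu+\sqrt t\,\mu+\|r\|)$. Consequently

$$
\|d\|^2=O(\omega)\quad\text{whenever }\omega\to0. \tag{3.2}
$$

The fraction to the boundary rule says exactly that the longer step $d/\tau$ leaves the slacks nonnegative, so we examine the point $z+d/\tau$. The result is Theorem 3.2 of [4], with the same conclusion added for the multipliers.

**Theorem 3.1** *Let Assumptions I and (3.1) hold, let $\tau\in(0,1]$, and suppose that*

$$
\frac{\omega}{\mu^+}\to0,\qquad \limsup\,(1-\tau)\frac{\mu+\epsilon_\mu}{\mu^+}<1. \tag{3.3}
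$$

*Then eventually $s^+>(1-\tau)s$ and $\lambda_I^+>(1-\tau)\lambda_I$.*

**Proof.** Choose $\sigma>0$ such that $(1-\tau)(\mu+\epsilon_\mu)\le(1-\sigma)\mu^+$ eventually. Since $\mu^+\le\mu$, this implies $\tau\ge\sigma$. Fix $i$ and put

$$
u=s_i+d_{s_i}/\tau,\qquad v=\lambda_i+d_{\lambda_i}/\tau .
$$

The $i$-th complementarity row of (1.4) is $\lambda_id_{s_i}+s_id_{\lambda_i}=\mu^+-s_i\lambda_i+r_i$, where $r_i$ is the corresponding entry of $r$. The stopping test gives $s_i\lambda_i\le\mu+\epsilon_\mu$. Therefore

$$
\tau uv=\mu^+-(1-\tau)s_i\lambda_i+r_i+\frac{d_{s_i}d_{\lambda_i}}{\tau}\ \ge\ \sigma\mu^+-\|r\|-\frac{\|d\|^2}{\sigma}. \tag{3.4}
$$

By (3.2) and (3.3), the last two terms are $o(\mu^+)$, so eventually $uv>0$. Also $d/\tau\to0$, so $u+v\to s_i^*+\lambda_i^*>0$. Two numbers with positive product and positive sum are both positive. The inequalities $u>0$ and $v>0$ are the ones claimed. □

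A heuristic argument in [4] warns that a quadratic decrease of $\mu$ may destroy feasibility. An example confirms this. Minimize $-x-x^2/2$ subject to $x\le0$; Assumptions I hold at $x^*=0$, $\lambda^*=1$. For $0<s<1/2$, the point with $x=-s$ and $\lambda=1-s$ satisfies $F_\mu(z)=0$ for $\mu=s(1-s)$. The exact step gives

$$
s^+=\frac{\mu^+-s^2}{1-2s},
$$

which is negative when $\mu^+=\mu^2$. Taking $\epsilon_\mu=0$ and $\tau=1$, we see that the first limit in (3.3) cannot be relaxed to boundedness.

## 4. Passing the Barrier Test in One Step

The remaining point is $z^+$ itself. It yields the result of Section 4 of [4].

**Theorem 4.1** *Let Assumptions I and (3.1) hold, with bounded tolerances, and suppose that $\omega/\epsilon_{\mu^+}\to0$. Then eventually $\|F_{\mu^+}(z^+)\|\le\epsilon_{\mu^+}$.*

**Proof.** We have $\omega\to0$, so (3.2) shows that eventually $z^+\in N$. Putting $y=z^+$ in (2.2),

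$$
\|F_{\mu^+}(z^+)\|=\|r+R(z^+)\|\le\|r\|+L\|d\|^2=O(\omega)=o(\epsilon_{\mu^+}).\qquad\square
$$

Replacing the multipliers in $z^+$ by least squares estimates can only lower $\|F_{\mu^+}\|$, so the test remains satisfied.

## 5. Practical Choices of the Parameters

We now take $\epsilon_\mu=\theta\mu$ with a constant $\theta>0$, and return to the strategies proposed in [4].

**Linear decrease of $\mu$.** Let $\mu^+=\gamma\mu$ with $0<\gamma<1$, let $\|r\|=O(\mu^{1+\alpha})$ with $\alpha>0$, and fix $\tau\in(0,1)$ with $(1-\tau)(1+\theta)<\gamma$. Then $\omega/\mu^+=O(\mu+\mu^\alpha)$, and Theorems 3.1 and 4.1 apply. This is Strategy 1 of [4].

**Superlinear decrease of $\mu$.** If $\theta<\sqrt t$, the stopping test implies

$$
(\sqrt t-\theta)\mu\le\|F(z)\|\le(\sqrt t+\theta)\mu. \tag{5.1}
$$

Thus $\mu$ and $\|F(z)\|$ have the same order, and one statement covers the remaining strategies.

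**Theorem 5.1** *Let Assumptions I hold. Fix $0<\theta<\sqrt t$, $0<\delta<1$, $\alpha>\delta$, $\beta>\delta$ and $C\ge1$. Suppose that $\epsilon_\mu=\theta\mu$, and that each step from a point satisfying (1.3) uses*

$$
C^{-1}\mu^{1+\delta}\le\mu^+\le C\mu^{1+\delta},\qquad 0\le1-\tau\le C\mu^\beta,\qquad \|r\|\le C\mu^{1+\alpha}. \tag{5.2}
$$

*Start the iteration (1.4) sufficiently near $z^*$, at a point that satisfies (1.3) for some $\mu>0$. Then every step obeys the fraction to the boundary rule and passes the next stopping test, and the iterates converge to $z^*$ with Q-order at least $1+\delta$.*

**Proof.** By (5.1) and (2.1), a point of $N$ that passes the test has $\mu\le QE/(\sqrt t-\theta)$, where $E=\|z-z^*\|$. Hence (2.4) and (5.2) give $\|z^+-z^*\|\le KE^{1+\delta}$ near $z^*$, for a constant $K$.

Along any sequence of such steps with $z\to z^*$ we have $\mu\to0$, eventually $\mu^+<\mu$ and $\tau\in(0,1]$, and

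$$
\frac{\omega}{\mu^+}=O(\mu^{1-\delta}+\mu^{\alpha-\delta})\to0,\qquad (1-\tau)\frac{\mu+\epsilon_\mu}{\mu^+}=O(\mu^{\beta-\delta})\to0 .
$$

So Theorems 3.1 and 4.1 apply to every such sequence. It follows that there is a ball about $z^*$ in which every such step obeys the rule, passes the next test, and at least halves $E$. The new point again lies in this ball and satisfies (1.3) for $\mu^+$, and induction completes the proof. □

Strategy 2 of [4] takes $\mu^+=\mu^{1+\delta}$, $\tau=1-\mu^\beta$ and $\|r\|=\mu^{1+\alpha}$, which satisfies (5.2) with $C=1$. Strategy 3 takes

$$
\mu^+=\|F(z)\|^{1+\delta},\qquad \tau=1-\|F(z)\|^\beta,\qquad \|r\|=\|F_{\mu^+}(z)\|^{1+\alpha}.
$$

For small $\mu$ it satisfies (5.2), by (5.1) and the bound $\|F_{\mu^+}(z)\|\le\|F(z)\|+\sqrt t\,\mu^+$. If $\theta<1$, the test places every $s_i\lambda_i$ between $(1-\theta)\mu$ and $(1+\theta)\mu$. The largest or the average of these products may then replace $\|F(z)\|$ in the formula for $\mu^+$, as proposed in [4].

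## 6. Final Remarks

Under Assumptions I, the three results of [4] follow from Lemma 2.1, the identity (2.2) and the expansion (3.4). No estimate of the distance to a barrier minimizer is required, and the error $\|z-z^*\|$ never has to be bounded by the residual.

The proofs also show where regularity enters. Theorems 3.1 and 4.1 use the invertibility of $F'$ only through the bound (3.2) on the step. They therefore remain true without I-3 and I-4 for any solutions of (1.4) that satisfy (3.2). We have not investigated when such steps exist for degenerate problems.
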